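# Speed and vulnerability in non-Bayesian social learning with stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social learning model of Vial and Subramanian, a network reduces the noise in agents' estimates and also exposes the agents to bots. We show that the first effect forces the second. Suppose a directed network with $n$ agents and $m$ edges reduces the average variance at horizon $T$ by a factor $K$, and let $\eta$ be the weight agents give to their neighbors. As $T\to\infty$, any budget much larger than $m/(\eta T)+2n/K$ lets bots impose a false state by time $T$. Our finite-size bound has sharp constants, and this budget is the threshold on all undirected vertex-transitive networks. On networks of bounded in-degree, an adversary who knows only the degrees needs order $n/\log K$ bots in the worst case, while order $n/K$ suffice for one who samples from PageRank.

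## I. Introduction

People who discuss the news pool many noisy observations, so they can learn faster than they would alone. The links that carry these observations also carry the messages of bots. Vial and Subramanian [1] studied the second effect in a model where agents receive private signals about a state $\theta$ and give weight $\eta$ to their neighbors. Some of these neighbors are *stubborn agents*, or *bots*, who promote the false state $0$.

The analysis in [1] concerns a sparse directed configuration model and diverging horizons $T=O(\log n)$. Under regularity conditions on the degrees, a typical estimate converges to $\theta F(c)$, where $c$ is the limit of $\eta T$ times the density of bots and
$$F(c)=\frac{1-e^{-c}}{c},\qquad F(0)=1.$$
Agents therefore learn the truth and later forget it.

As [1] remarks, an agent in this model can learn alone, so the network may either help or hurt. In this paper, we ask whether the two effects can be separated. *Can a network make learning much faster and still withstand a small fraction of bots?* The answer is not evident. The benefit comes from spreading attention over many sources at a given time. The harm comes from the sources met along chains of influence over time. In a directed network these can be very different.

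In the first part of the paper (Section III), we show that the answer is no for every sparse network. Let $K$ be the factor by which the network, without bots, reduces the average variance at time $T$. Define
$$b^*=\frac{m}{\eta T}+\frac{2n}{K}.\tag{1}$$
On every directed network, and for every budget $b\ge b^*/2$, a random placement of at most $b$ bots makes the estimate $\theta_T(i)$ of each agent $i$ satisfy
$$\mathbb E\,\theta_T(i)\le\theta F(b/b^*)+o(1)\qquad\text{as }b,T\to\infty$$
(see Theorem 1). Thus the forgetting curve of [1] is an upper bound for all topologies, however long the horizon. If $m=O(n)$, then $b^*=\Theta(n/K)$. So *a sparse network that is $K$ times more accurate than isolated agents can be misled by a fraction $O(1/K)$ of bots, within the same horizon.* We also show that the constants in (1) are sharp, and that $b^*$ is the threshold on undirected vertex-transitive networks.

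In the second part (Section IV), we construct the attacks. The main tool rounds a fractional placement of bots to an integer one without increasing any agent's expected limiting estimate at any horizon (Theorem 3). It uses extra bots, placed at the roots of a random spanning forest. We then ask what the adversary must know. The PageRank heuristic tested in [1], suitably tuned, succeeds with $O(b^*)$ bots on every network (Theorem 4). Degree information, on which the algorithms of [1] rely, suffices on sparse networks where each agent has equal in- and out-degree. On general networks of bounded in-degree, the worst-case cost of using only degrees is of order $n/\log K$ (Theorem 5).

Section II defines the model, and Section V discusses related work. Longer proofs are in the appendices.

*Notational conventions:* We write $[n]=\{1,\dots,n\}$, $|y|=\sum_x y(x)$, and $\|\cdot\|_F$ for the Frobenius norm. Distributions are row vectors and other vectors are columns. In asymptotic statements, $\eta$, $\theta$ and the bounds on the priors are fixed.

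## II. Learning model

The agents are $[n]$. Let $W(i,j)$ be the number of edges $j\to i$, each meaning that $i$ observes $j$. Loops and multiple edges are allowed. Write
$$d(i)=\sum_jW(i,j),\qquad d_{out}(j)=\sum_iW(i,j),\qquad m=|d|,$$
and assume $d(i)\ge1$ for all $i$. Set $D=\operatorname{diag}(d)$ and $P=D^{-1}W$. The network is *undirected* if $W$ is symmetric, and *regular* if all in- and out-degrees are equal. A *placement* $y\in\{0,1,\dots\}^n$ gives agent $i$ an additional $y(i)$ incoming neighbors, all bots.

Learning proceeds as in [1]. Fix $\theta,\eta\in(0,1)$. Agent $i$ holds a Beta belief whose parameters start at $\alpha_0(i)\in(0,\bar\alpha]$ and $\beta_0(i)\in(0,\bar\beta]$. At time $t$ it receives an independent signal $s_t(i)\sim\text{Bernoulli}(\theta)$ and sets
$$\alpha_t(i)=(1-\eta)\big(\alpha_{t-1}(i)+s_t(i)\big)+\frac{\eta}{d(i)+y(i)}\sum_{j\to i}\alpha_{t-1}(j).$$
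The update for $\beta_t$ is the same with $1-s_t(i)$ in place of $s_t(i)$. Bots have $\alpha_t=0$ and $\beta_t=\bar\beta+(1-\eta)t$. The *estimate* is $\theta_t(i)=\alpha_t(i)/(\alpha_t(i)+\beta_t(i))$.

Define
$$Q_y=(1-\eta)I+\eta(D+\operatorname{diag}y)^{-1}W,\qquad Q=Q_0,\qquad \vartheta_T=\frac1T\sum_{t=0}^{T-1}Q_y^ts_{T-t}.$$
By induction, $\alpha_T=(1-\eta)T\vartheta_T+Q_y^T\alpha_0$, and $\alpha_T(i)+\beta_T(i)-(1-\eta)T$ is a deterministic number in $[0,\bar\alpha+\bar\beta]$. So $\vartheta_T$ is the estimate with the priors removed. Its variance is at most $1/(4T)$, and its mean is $\theta u_T(i;y)$, where
$$u_T(i;y)=\frac1T\sum_{t=0}^{T-1}(Q_y^t\mathbf 1)(i).$$
Hence, on every network,
$$\mathbb E\,|\theta_T(i)-\theta u_T(i;y)|\le\frac1{2\sqrt T}+\frac{\bar\alpha+\bar\beta}{(1-\eta)T}.\tag{2}$$
We call $\theta u_T(i;y)$ the *limiting estimate*. We work with $u_T$ and its average $\bar u_T(y)=\frac1n\sum_iu_T(i;y)$. Both make sense for *fractional* placements $y\in[0,\infty)^n$.

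These quantities describe a killed random walk. At each step the walk rests with probability $1-\eta$ and otherwise *moves*. A move from $x$ kills it with probability $y(x)/(d(x)+y(x))$, and otherwise sends it to a sample from $P(x,\cdot)$. If $\tau$ is the step at which it is killed, then $u_T(i;y)=\frac1T\sum_{t<T}\mathbb P_i(\tau>t)$. Moreover,
$$\mathbb P_i(\tau>t)=\mathbb E_i\prod_x\Big(1+\frac{y(x)}{d(x)}\Big)^{-\ell_t(x)},\tag{3}$$
where $\ell_t(x)$ counts the moves from $x$ in the first $t$ steps of the walk without bots.

## III. Learning outcome

### A. The speed-up

An agent who averages only its own signals has variance $\theta(1-\theta)/T$. Without bots, $\vartheta_T(i)$ is also unbiased. We define the *speed-up* of the network as the ratio
$$K=\frac{\theta(1-\theta)/T}{\frac1n\sum_i\operatorname{Var}\vartheta_T(i)}=\frac{nT}{\sum_{t=0}^{T-1}\|Q^t\|_F^2},\tag{4}$$
computed without bots. In words, an isolated agent would need $KT$ signals to match the network's average accuracy at time $T$.

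Since $1\le\|Q^t\|_F^2\le n=\|Q^0\|_F^2$, we have $1\le K\le\min\{n,T\}$. In particular, $b^*\ge2$, and $b^*=\Theta(n/K)$ when $m=O(n)$.

### B. Main result

Let $\bar F(c)=F(c)$ for $c\ge1/2$. On $[0,1/2]$, let $\bar F$ be the chord of $F$, that is, $\bar F(c)=1-2c(1-F(1/2))$.

**Theorem 1.** *For every network, horizon $T\ge1$ and integer budget $b\ge1$, there is a random placement $Y$ with $|Y|\le b$ such that*
$$\mathbb E\,u_T(i;Y)\le\bar F(b/b^*)+\frac2{\eta T}+\frac1{2\sqrt b}\qquad\forall\,i\in[n].$$
*In particular, some deterministic $y$ with $|y|\le b$ satisfies the same bound for $\bar u_T(y)$.*

The next theorem gives converses, which hold even for adversaries who know the whole network.

**Theorem 2.** *Let $y$ be any placement with $|y|\le b$.*

*(a) If the network is regular, then $\bar u_T(y)\ge F(\eta Tb/m)$.*

*(b) If it is regular and undirected, and $2b<m+n$, then $\bar u_T(y)\ge F\big(\eta Tb/(m+n-2b)\big)$.*

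*(c) If it is undirected and vertex-transitive, then $\bar u_T(y)\ge1-7b/b^*$.*

Combining the theorems with (2) and Markov's inequality gives a phase transition.

**Corollary 1.** *Take any sequence of networks, horizons $T\to\infty$ and budgets $b$, and let $i^*$ be a uniformly random agent. If $b/b^*\to\infty$, some placements within budget give $\theta_T(i^*)\to0$ in probability. If $b/b^*\to0$ and the networks are undirected and vertex-transitive, all placements within budget give $\theta_T(i^*)\to\theta$ in probability.*

The constants in (1) are sharp in the following sense.

**Corollary 2.** *Let $a_1,a_2>0$ be absolute constants with either $a_1<1$, or $a_1=1$ and $a_2<2$. Then Theorem 1 is false if $b^*$ is replaced by $a_1m/(\eta T)+a_2n/K$.*

We record some consequences before turning to the proofs.

- On a regular configuration model with at most one bot per agent, the limit in [1] corresponds to $u_T\approx F(\eta Tb/(m+n))$. For $b\ge b^*/2$, Theorem 1 bounds every network by the same expression with $n$ replaced by $2\eta nT/K$.
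- On regular networks with $n/K=o(m/T)$, Theorems 1 and 2(a) determine the optimal attack value. If $b,T\to\infty$ and $\eta Tb/m\to c\ge1/2$, then $\min_{|y|\le b}\bar u_T(y)\to F(c)$.
- The second term of (1) can dominate. By the standard return probability estimates, $K=\Theta(\sqrt T)$ on the cycle for $T\le n^2$, and $K=\Theta(T/\log T)$ on the two-dimensional square torus for $2\le T\le n$. The thresholds are of order $n/\sqrt T$ and $n\log T/T$, respectively.

Theorem 1 is proved in Appendix I, and Theorem 2 and Corollary 2 in Appendix II. The two terms of $b^*$ arise as follows. If bots were divisible, the placement $y=cd/(\eta T)$ would kill the walk at the same rate everywhere. It would give $u_T\approx F(c)$ at cost $cm/(\eta T)$.

Whole bots are less efficient, because a walk that keeps revisiting the same agents may miss them all. Theorem 3 shows that the extra cost is the trace of a resolvent of $Q$. Schur's inequality bounds this trace by the Frobenius norms in (4), which gives the term $2cn/K$.

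### C. Comments on assumptions

Theorem 1 assumes nothing about connectivity, reversibility or mixing. It does use the linear update and the fixed network.

A converse needs some assumption on the network. If everyone observes only agent 1, then $K\le2$ and $b^*\ge n$, yet one bot gives $u_T\le3/(\eta T)$. So a network can be vulnerable without being fast.

For $b<b^*/2$ we prove the bound only with the chord of $F$. We do not know whether it holds there with $F$ itself.

## IV. Adversarial setting

### A. Rounding a fractional placement

Let $\lambda\in[0,\infty)^n$ be a fractional placement whose support the walk can reach from every agent. Put $\Lambda=\operatorname{diag}\lambda$ and $L=D-W$. The matrix $(D+\Lambda)^{-1}W$ has spectral radius below $1$, so $L+\Lambda$ has positive determinant and an entrywise nonnegative inverse.

Independent rounding, as used in [1], can lose almost all the effect of $\lambda$. If each agent observes only itself and $\lambda=c\mathbf 1/(\eta T)$, it leaves all but a fraction $O(c/T)$ of the agents untouched. Algorithm 1 repairs this by adding the roots of a forest sampled with Wilson's algorithm [4].

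> **Algorithm 1: Forest rounding of $\lambda$**
>
> 1. Sample independent $\Pi(x)\sim\text{Poisson}(\lambda(x))$. Set $U=R=\emptyset$.
> 2. While $U\ne[n]$, start a walk outside $U$. At $x$, it dies with probability $\lambda(x)/(d(x)+\lambda(x))$ and otherwise jumps according to $P$. Stop when it dies or enters $U$. Add its loop-erased path to $U$. If it died, add its last position to $R$.
> 3. Return $Y=\Pi+\mathbf 1_R$.

**Theorem 3.** *For $\lambda$ as above, the output of Algorithm 1 satisfies*
$$\mathbb E\,u_T(i;Y)\le u_T(i;\lambda)\qquad\forall\,i\in[n],\ T\ge1.$$
*Moreover, $\mathbb E|Y|=|\lambda|+\operatorname{tr}\big(\Lambda(L+\Lambda)^{-1}\big)$ and $\operatorname{Var}|Y|\le\mathbb E|Y|$.*

By (3), $u_T$ is convex in $y$, so Jensen's inequality works against unbiased rounding. The key step is that multiplying by a determinant reverses this in each coordinate. Let $Z(y)=\det(L+\operatorname{diag}y)$.

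**Lemma 1.** *For all $i$ and $T$, the function $y\mapsto Z(y)u_T(i;y)$ is concave in each coordinate on $[0,\infty)^n$.*

*Proof.* Fix $x$ and the coordinates $y(j)$, $j\ne x$. By continuity, we may assume these are positive. Write $z=y(x)$ and $p=d(x)/(d(x)+z)$.

Run the killed walk from $i$ with $y(x)$ replaced by $0$. Let $\tau_0$ be its killing time. Let $\sigma_1<\sigma_2<\cdots$ be the steps at which it moves from $x$, with $\sigma_k=\infty$ if there are fewer than $k$. Let $N_t$ count these steps up to time $t$. Restoring $y(x)=z$ means that each such move is survived independently with probability $p$. Therefore
$$Tu_T(i;y)=\sum_{k\ge0}a_kp^k,\qquad a_k=\sum_{t<T}\mathbb P(N_t=k,\ \tau_0>t).$$
The sum is finite, and the $a_k$ do not depend on $z$.

Just after step $\sigma_k$, the position has law $P(x,\cdot)$ independently of the past. So, given $\sigma_k=t<\infty$, two quantities depend on neither $k$ nor $t$. One is the probability $r$ that $\sigma_{k+1}<\infty$. The other is the law of $\xi=\min\{\sigma_{k+1},\tau_0\}-\sigma_k$.

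Put $\psi(t)=\mathbb E\min\{\xi,(T-t)_+\}$, which is nonincreasing. For $k\ge1$ we have $a_k=\mathbb E[\psi(\sigma_k);\sigma_k<\infty]$, and hence
$$a_{k+1}\le\mathbb E[\psi(\sigma_k);\ \sigma_{k+1}<\infty]=ra_k\qquad(k\ge1).\tag{5}$$

Next, let $M$ be $L+\operatorname{diag}y$ with row and column $x$ deleted. It is strictly diagonally dominant with positive diagonal, so $\det M>0$. By first-step analysis, $M^{-1}(W(j,x))_{j\ne x}$ is the vector of probabilities of reaching $x$ before being killed. The Schur complement formula then gives
$$Z(y)=\det M\cdot\big(d(x)+z-d(x)r\big)=d(x)\det M\cdot(1/p-r).$$
Thus, up to a positive factor independent of $z$, the function $Z(y)u_T(i;y)$ equals
$$\frac{a_0}p+(a_1-ra_0)+\sum_{k\ge1}(a_{k+1}-ra_k)p^k.$$
Here $1/p$ is affine in $z$. Each $p^k$ is convex in $z$, and its coefficient is nonpositive by (5). ∎

*Proof of Theorem 3.* We use two classical facts (see [4], [5]). Wilson's algorithm samples a rooted spanning forest with probability proportional to the product of $W$ over its edges and $\lambda$ over its roots. By the directed matrix-tree theorem, the forests with root set $S$ have total edge weight $\det L[S^c]$, the principal minor on $S^c$. Hence
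$$\mathbb P(R=S)=\frac{\det L[S^c]\prod_{x\in S}\lambda(x)}{Z(\lambda)},\qquad Z(y)=\sum_S\det L[S^c]\prod_{x\in S}y(x).\tag{6}$$
Since $\lambda(x)\mathbb P(\Pi(x)=k-1)=k\,\mathbb P(\Pi(x)=k)$, summing over $S$ gives
$$\mathbb P(Y=y)=\mathbb P(\Pi=y)\,\frac{Z(y)}{Z(\lambda)}.$$
The coordinates of $\Pi$ are independent, so Lemma 1 lets us apply Jensen's inequality to them one at a time:
$$\mathbb E\,u_T(i;Y)=\frac{\mathbb E[Z(\Pi)u_T(i;\Pi)]}{Z(\lambda)}\le u_T(i;\lambda).$$

For the cost, let $\Gamma=(L+\Lambda)^{-1}$. Differentiating $Z$ and using (6) gives $\mathbb P(x\in R)=\lambda(x)\Gamma(x,x)$, which yields the mean. For $x\ne x'$, differentiating twice gives
$$\mathbb P(x,x'\in R)=\lambda(x)\lambda(x')\big(\Gamma(x,x)\Gamma(x',x')-\Gamma(x,x')\Gamma(x',x)\big).$$
As $\Gamma\ge0$, the root indicators have nonpositive covariances. So $\operatorname{Var}|R|\le\mathbb E|R|$. Finally, $|\Pi|$ is Poisson and independent of $R$. ∎

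The attack in Theorem 1 applies Algorithm 1 with $\lambda$ proportional to $d$. Step 2 then takes at most $n+2\eta nT/K$ steps in expectation (see Appendix I). It inverts no matrix.

### B. Sampling from PageRank

Algorithm 1 visits every agent. A simpler attack samples each bot location independently, using a walk of expected length $\eta T$.

**Theorem 4.** *On any network, let $\nu$ be a distribution on $[n]$, and set*
$$\epsilon=\frac1{1+\eta T},\qquad \pi=\epsilon\sum_{k\ge0}(1-\epsilon)^k\nu P^k.$$
*If $Y$ places $b$ bots independently according to $\pi$, then*
$$\mathbb E\sum_i\nu(i)u_T(i;Y)\le10\sqrt{b^*/b}+\frac{10}{\eta T}.$$

See Appendix III for the proof. For uniform $\nu$, this is the PageRank($\epsilon$) heuristic from the experiments of [1]. The theorem supplies a choice of $\epsilon$ for which it succeeds on every network with a budget of order $b^*$. The guarantee decays more slowly in $b/b^*$ than that of Theorem 1.

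### C. Degree-based adversaries

Call a strategy *degree-based* if the law of its placement depends only on $\eta$, $T$, $b$ and the sequence $(d(i),d_{out}(i))_{i\in[n]}$. Both algorithms proposed in [1] are of this kind.

**Theorem 5.**

*(a) If $d(i)=d_{out}(i)$ for all $i$, placing $b$ bots independently in proportion to degree gives*
$$\mathbb E\,\bar u_T\le\frac{10m}n\Big(\sqrt{b^*/b}+\frac1{\eta T}\Big).$$

*(b) If all in-degrees are at most $\Delta$, where $\Delta\ge2$ and $K\ge\Delta^4$, placing $b$ bots independently and uniformly gives*
$$\mathbb E\,\bar u_T\le2K^{-1/8}+\frac{8\Delta n}{b\log_\Delta K}.$$

*(c) Let $h\ge1$ be an integer, $T\ge2^h$, and $n$ a multiple of $8^h$. For every degree-based strategy with budget $b$, there is a network on $n$ agents with all in-degrees $4$, out-degrees at most $8$, and $\eta2^h/3\le K\le4\cdot2^h$, on which*
$$\mathbb E\,\bar u_T\ge1-\frac{2b(h+4)}n.$$

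The proof is in Appendix III. Parts (b) and (c) identify $n/\log K$ as the worst-case order for degree-based strategies. For example, take $n=8^h$ in (c). Then $O(n^{2/3})$ bots sampled from PageRank halve the average estimate, while a degree-based strategy needs $\Omega(n/\log n)$. Hiding the topology can therefore protect a fast directed network. By (a), it does not raise the required budget above order $n/K$ on a sparse undirected one.

## V. Related work

The model, the curve $F$ and the budgeted adversary come from [1]. The update is also used in [3] and is a variant of that in [2]. For general networks, [1] optimizes a degree-based surrogate and supports it by experiments. Our results concern the estimates themselves, and Theorem 5(c) limits what any such surrogate can guarantee.

Golub and Jackson [10] characterize when DeGroot averaging aggregates information in the long run. It is known that one bot can control the long-run consensus [11], [12], and [11] proposes a nonlinear rule to resist this. Mostagir, Ozdaglar and Siderius [13] characterize networks susceptible to a strategic principal. They observe that manipulation uses the same forces as the wisdom of crowds. To our knowledge, no earlier result bounds the number of bots needed at a finite horizon in terms of the variance reduction at that horizon.

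Placement problems have been studied for the voter model [14] and for leader-follower dynamics [15]. Closest to our objective, Li, Yu, Huang and Cheng [16] use submodularity of truncated hitting times to obtain a greedy $1-1/e$ guarantee. Such guarantees compare a placement with the optimum. Theorem 1 bounds the optimum itself.

The rounding scheme has two close predecessors. Avena and Gaudillière [7] study the roots of Wilson's forest for possibly non-reversible chains. They show that the roots are determinantal and that their mean hitting time does not depend on the starting state. Tilting a product measure by a determinant is the idea behind proportional volume sampling [8] and its regularized form [9]. In particular, Dereziński, Liang and Mahoney [9] decompose the tilted measure into an independent part and a determinantal part, whose expected size is a trace as in Theorem 3.

The objectives in [8], [9] are built from inverses and determinants of positive definite matrices. The analogous argument here bounds $\mathbb E\tau$, which yields $1/c$ in place of $F(c)$ and says nothing for $c\le1$. Lemma 1 is the new ingredient that handles a finite horizon. The proof of Theorem 4 uses a weighted form of the standard Cauchy–Schwarz bound relating the range of a walk to its self-intersections.

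## Appendix I. Proof of Theorem 1

Let
$$c=\max\{b/b^*,1/2\},\qquad \mu=cb^*\ge b,\qquad q=\frac c{\eta T},\qquad \lambda=qd.$$
Let $Y'$ be the output of Algorithm 1 and $N=|Y'|\ge1$. We form $Y$ by keeping a uniformly random set of $\min\{b,N\}$ of these bots.

### A. The effect of $Y'$

We have $Q_\lambda\mathbf 1=(1-a)\mathbf 1$ with $a=\eta q/(1+q)$, so $1/a=T/c+1/\eta$. The function $g(v)=\int_0^Te^{-t/v}dt=v(1-e^{-T/v})$ has derivative in $[0,1]$, and $g(T/c)=TF(c)$. By Theorem 3,
$$\mathbb E\,u_T(i;Y')\le\frac1T\sum_{t<T}(1-a)^t\le\frac{1+g(1/a)}T\le F(c)+\frac2{\eta T}.\tag{7}$$

### B. The cost of $Y'$

Let $\omega_1,\dots,\omega_n$ be the complex eigenvalues of $Q$. Put $f(t)=\sum_j|\omega_j|^t$, with $f(0)=n$. Then $f$ is nonincreasing and $\operatorname{tr}Q^t\le f(t)$.

Schur's inequality says that the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Hence $f(2t+1)\le f(2t)\le\|Q^t\|_F^2$, and by (4),
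$$\sum_{t<2T}f(t)\le\frac{2nT}K.\tag{8}$$

Since $I-Q=\eta(I-P)$, for any $q>0$ we have
$$q\big((1+q)I-P\big)^{-1}=(1-\zeta)\sum_{t\ge0}\zeta^tQ^t,\qquad\zeta=\frac1{1+\eta q}.\tag{9}$$
For our $\lambda$, the left side equals $(L+\Lambda)^{-1}\Lambda$, so its trace is $\mathbb E|R|$.

The weights $(1-\zeta)\zeta^t$ are each at most $c/T$, and they sum to $1\le2T\cdot c/T$. We can therefore move all weight on $t\ge2T$ to indices $t<2T$ without any weight exceeding $c/T$. As $f$ is nonincreasing,
$$\mathbb E|R|\le(1-\zeta)\sum_{t\ge0}\zeta^tf(t)\le\frac cT\sum_{t<2T}f(t)\le\frac{2cn}K.$$
Together with $|\lambda|=cm/(\eta T)$, Theorem 3 gives $\operatorname{Var}N\le\mathbb EN\le\mu$. Consequently,
$$\mathbb E(N-\mu)_+\le\tfrac12\mathbb E|N-\mathbb EN|\le\tfrac12\sqrt\mu.\tag{10}$$

We note also that the expected number of steps in Wilson's algorithm is $\operatorname{tr}(I-(D+\Lambda)^{-1}W)^{-1}$ [4], [6]. Here this equals $(1+1/q)\mathbb E|R|\le n+2\eta nT/K$, as claimed in Section IV-A.

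### C. Meeting the budget

Each factor in (3) is positive, nonincreasing and convex in $y(x)$. So the decrease in $u_T(i;y)$ caused by one more bot at a given agent is nonincreasing in $y$.

Insert the bots of $Y'$ in uniformly random order, starting from $u_T(i;0)=1$. By exchangeability, the expected decrease caused by the $k$-th bot is nonincreasing in $k$. Thus
$$\mathbb E[1-u_T(i;Y)\mid Y']\ge\min\{1,b/N\}\,\big(1-u_T(i;Y')\big).$$
Also,
$$\min\{1,b/N\}\ge\frac b\mu\min\{1,\mu/N\}\ge\frac b\mu\Big(1-\frac{(N-\mu)_+}\mu\Big).$$
Using $0\le u_T\le1$, (7) and (10), we obtain
$$1-\mathbb E\,u_T(i;Y)\ge\frac b\mu\Big(1-F(c)-\frac2{\eta T}-\frac1{2\sqrt\mu}\Big).$$
The theorem follows because $b\le\mu$ and $1-\frac b\mu(1-F(c))=\bar F(b/b^*)$. ∎

## Appendix II. Proofs of Theorem 2 and Corollary 2

Let $\bar d=m/n$ be the common degree. We start the walk from the uniform distribution, which is stationary in the absence of bots. We will use $\frac1T\sum_{t<T}e^{-at}\ge F(aT)$ for $a\ge0$.

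*Part (a).* Here $\mathbb E\ell_t(x)=\eta t/n$. By (3), the bound $\log(1+v)\le v$, and Jensen's inequality, $\mathbb P(\tau>t)\ge e^{-\eta tb/m}$. Averaging over $t<T$ proves the claim.

*Part (b).* Put $p(x)=\bar d/(\bar d+y(x))$ and $\rho=1-\frac1n\sum_xp(x)$. Since $y$ is integral, $1-p(x)\le y(x)/(\bar d+1)$. So $\rho\le b/(m+n)<1/2$.

Let $v=\sqrt p$ and $M=\operatorname{diag}(v)P\operatorname{diag}(v)$, and use the inner product of the uniform distribution. Then $\langle v,v\rangle=1-\rho$. Since $p(x)p(x')\ge p(x)+p(x')-1$, we also have $\langle v,Mv\rangle=\langle p,Pp\rangle\ge1-2\rho$.

For a symmetric nonnegative matrix $M$ and a nonzero nonnegative vector $v$, the Blakley–Roy inequality [17] states that
$$\frac{\langle v,M^jv\rangle}{\langle v,v\rangle}\ge\Big(\frac{\langle v,Mv\rangle}{\langle v,v\rangle}\Big)^j\qquad(j=0,1,\dots).$$
Hence the probability of surviving $k\ge1$ moves is
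$$\langle v,M^{k-1}v\rangle\ge(1-\rho)\Big(\frac{1-2\rho}{1-\rho}\Big)^{k-1}\ge\Big(\frac{1-2\rho}{1-\rho}\Big)^k\ge e^{-k\rho/(1-2\rho)}.$$
The number of moves scheduled in $t$ steps is $\text{Binomial}(t,\eta)$, independently of their outcomes. Jensen's inequality gives $\mathbb P(\tau>t)\ge e^{-\eta tb/(m+n-2b)}$, and we average over $t$.

*Part (c).* By symmetry and transitivity, for every $x$,
$$\sum_{t<2T}Q^t(x,x)\ge\sum_{t<T}Q^{2t}(x,x)=T/K.$$
Without bots, the expected time at $x$ during $[0,3T)$ is $3T/n$. By the strong Markov property, the walk visits $x$ before time $T$ with probability at most $3K/n$. A union bound gives $1-\bar u_T(y)\le3bK/n$.

Part (a) and $F(c)\ge1-c/2$ give $1-\bar u_T(y)\le\eta Tb/(2m)$. Applying one bound to each term of (1), we get $(1-\bar u_T(y))b^*\le b/2+6b\le7b$. ∎

*Proof of Corollary 2.* Take a $\bar d$-regular undirected graph with $\bar d\ge3$ and girth greater than $2T$, which exists by [18]. It has $n\ge2^T$. Its return probabilities before time $2T$ equal those on the $\bar d$-regular tree, which we denote by $r_t$.

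On the tree, $\sum_tr_t=\frac{\bar d-1}{\eta(\bar d-2)}$ and $r_{2t+1}\ge(1-\eta)r_{2t}$. Therefore
$$\frac TK=\sum_{t<T}r_{2t}\le\frac{\bar d-1}{\eta(2-\eta)(\bar d-2)},$$
and the modified value of $b^*$ is at most
$$\frac n{\eta T}\Big(a_1\bar d+a_2\frac{\bar d-1}{(2-\eta)(\bar d-2)}\Big).$$
Under either hypothesis, we can fix $\bar d$ large and $\eta$ small so that this is at most $\gamma(m+n)/(\eta T)$ for some $\gamma<1$.

Let $b=\lceil\gamma(m+n)/(\eta T)\rceil$ and $T\to\infty$, so that $b\to\infty$ and $b=o(n)$. The modified theorem would give a placement with $\bar u_T\le F(1)+o(1)$. Theorem 2(b) gives $\bar u_T\ge F(\gamma)-o(1)$, a contradiction. ∎

## Appendix III. Section IV proof details

### A. Independent placements

**Lemma 2.** *Let $Y$ place $b$ bots independently according to a distribution $\pi$. Fix $\ell\in\{0,1,\dots\}^n$, and put $w(x)=\min\{1,\ell(x)/d(x)\}$ and $V=\sum_x\pi(x)w(x)$. If $V>0$, then*
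$$\mathbb E\prod_x\Big(1+\frac{Y(x)}{d(x)}\Big)^{-\ell(x)}\le\frac1{bV}.$$

*Proof.* By Bernoulli's inequality, the product is at most $1/(1+S)=\int_0^1v^S\,dv$, where $S=\sum_xw(x)Y(x)$. Since $v^w\le1-w(1-v)$ for $v,w\in[0,1]$, independence gives $\mathbb E\,v^S\le(1-(1-v)V)^b$. The integral of this is at most $1/((b+1)V)$. ∎

### B. Proof of Theorem 4

Start the walk without bots from $\nu$. Fix $1\le t<T$ and write $\ell=\ell_t$. By (9) with $q=1/(\eta T)$, we have $\pi=(1-\zeta)\sum_k\zeta^k\nu Q^k$ with $\zeta=T/(T+1)$. For $k<T$, the weight $(1-\zeta)\zeta^k$ is at least $1/(eT)$. Thus
$$\mathbb E\ell(x)=\eta\sum_{k<t}\nu Q^k(x)\le e\eta T\pi(x).$$
In particular, the sums below may be restricted to agents with $\pi(x)>0$.

Let $G(x)=\eta\sum_{k<T}Q^k(x,x)$. By the strong Markov property, after any move from $x$ the expected number of further moves from $x$ up to step $t$ is at most $G(x)$. So $\mathbb E\ell(x)^2\le(1+2G(x))\mathbb E\ell(x)$. By (8), $\sum_xG(x)\le2\eta nT/K$. Using $n\le m$, the variable $J=\sum_x\ell(x)(\ell(x)+d(x))/\pi(x)$ satisfies
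$$\mathbb EJ\le e\eta T\Big(n+\frac{4\eta nT}K+m\Big)\le2e\eta^2T^2b^*.$$

In the notation of Lemma 2, $\ell(x)^2\le w(x)\ell(x)(\ell(x)+d(x))$. Cauchy–Schwarz therefore gives $|\ell|^2\le VJ$. Also $|\ell|\sim\text{Binomial}(t,\eta)$, so the Chernoff bound gives $\mathbb P(|\ell|<\eta t/2)\le e^{-\eta t/8}$. Averaging over $Y$ with (3) and Lemma 2,
$$\mathbb P(\tau>t)\le e^{-\eta t/8}+\min\Big\{1,\frac{4\,\mathbb EJ}{b\eta^2t^2}\Big\}\le e^{-\eta t/8}+\min\Big\{1,\frac{a^2}{t^2}\Big\},\qquad a=T\sqrt{8eb^*/b}.$$
The sum over $0\le t<T$ of these probabilities is at most $1+8/\eta+2a$. Dividing by $T$ and using $2\sqrt{8e}<10$ completes the proof. ∎

### C. Proof of Theorem 5

*Part (a).* The distribution $\nu(i)=d(i)/m$ is stationary for $P$, so $\pi=\nu$ in Theorem 4. The claim follows from $1/n\le(m/n)\nu(i)$.

*Part (b).* Let $v_t=\|Q^t\|_F^2/n$, so that $\sum_{t<T}v_t=T/K$. Among the first $\lceil T/\sqrt K\rceil$ indices, some $t\le T/\sqrt K$ has $v_t\le K^{-1/2}$.

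Let $r=\lfloor\frac14\log_\Delta K\rfloor\ge\frac18\log_\Delta K$. At most $\Delta^r$ agents are reachable from a given agent in fewer than $r$ moves. Start the walk without bots from a uniform agent. By Cauchy–Schwarz, it lies in this set at time $t$ with probability at most $\sqrt{\Delta^rv_t}\le K^{-1/8}$.

Otherwise the walk has moved from at least $r$ distinct agents, so $V\ge r/(n\Delta)$ in Lemma 2. Hence
$$\mathbb E\,\bar u_T\le\frac tT+\mathbb P(\tau>t)\le K^{-1/2}+K^{-1/8}+\frac{n\Delta}{br}.$$

*Part (c).* We take $n/8^h$ disjoint copies of the following network. Layer $j\in\{0,\dots,h\}$ consists of triples $(j,a,w)$, where $a$ is a binary string of length $(j-1)_+$ and $w\in[4]^h$.

- For $j\ge1$, agent $(j,a,w)$ observes the four agents $(j-1,a',w')$ such that $a'$ is the prefix of $a$ of length $(j-2)_+$ and $w'$ agrees with $w$ outside coordinate $j$.
- An agent in layer $0$ observes the four agents in layer $0$ whose string $w'$ agrees with its own outside coordinate $1$.

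Layer $0$ contains a fraction $2^{-h}$ of the agents, and layer $j\ge1$ contains a fraction $2^{j-1-h}$. All in-degrees are $4$. The $n/2$ agents in layer $h$ have out-degree $0$, and the others have out-degree $8$.

We first bound $K$. After $l$ moves from an agent $i$ in layer $j$, the walk is uniform on at least $4^{\min\{l,j\}}$ agents. So $\|P^l(i,\cdot)\|_2^2\le4^{-l}+4^{-j}$. Since $Q^t$ is a binomial mixture of powers of $P$, convexity gives
$$\|Q^t(i,\cdot)\|_2^2\le(1-3\eta/4)^t+4^{-j}.$$
Averaging over $i$ and $t$, and using $T\ge2^h$,
$$\frac1K\le\frac4{3\eta T}+\frac32\,2^{-h}\le\frac{3\cdot2^{-h}}\eta.$$
In the other direction, a walk from layer $0$ stays among four agents, so $1/K\ge2^{-h}/4$.

Now relabel the agents uniformly at random within each of the two degree classes. The degree sequence does not change, so the placement is independent of the relabeling. Each position in the network thus receives a bot with probability at most $2b/n$.

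Every walk visits at most $h+4$ positions. Averaged over the relabeling, its probability of being killed is therefore at most $2b(h+4)/n$. Some relabeling satisfies the stated bound. ∎
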